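\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dd}{{\mathcal D}}
\newcommand{\Mm}{{\mathcal M}}
\newcommand{\Nn}{{\mathcal N}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Om}{{\Omega}}
\newcommand{\om}{{\omega}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\tD}{\widetilde{\mathcal D}}
\DeclareMathOperator{\fr}{fr}

\begin{document}
\title{The kernel of the Dirichlet map and quasi-analyticity}
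\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet map of Jost, L\^e and Tran is a probabilistic morphism, and it sends a distribution of the parameter to a mixture of Dirichlet measures. We ask when two distributions are sent to the same mixture. One cause is classical: a step of the P\'olya urn does not change the mixture. First we show, over any measurable space, that two distributions merge under the urn exactly when they give the same joint law to the random measure and to the parameter modulo one. Then we consider nondegenerate distributions under which the total mass of the parameter has tail $O(e^{-\om(t)})$. We prove that the urn accounts for all coincidences between their mixtures if and only if $\int_1^\infty\sqrt{\om(t)}\,t^{-3/2}dt=\infty$. For tails $\exp(-t/(\log t)^\gamma)$ this means $\gamma\le2$. Finally, for finite sample spaces, we determine all bounded functions of the parameter whose means are identifiable, on both sides of this threshold.
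\end{abstract}

\section{Introduction}\label{sec:intr}

When data come in many groups, a Bayesian statistician gives each group its own distribution and lets the prior of that distribution depend on a random hyperparameter. If each group draws its own hyperparameter, then even infinitely many groups reveal only the resulting mixture of priors. One would like to know how much this mixture says about the law of the hyperparameter. We study this problem for the most widely used nonparametric prior.

Dirichlet measures, or Dirichlet processes, were introduced by Ferguson \cite{Ferguson1973}, and their mixtures by Antoniak \cite{Antoniak1974}. Danos and Garnier \cite{DG2015} observed that over Polish spaces they form a natural transformation. Using Sethuraman's construction \cite{Sethuraman1994}, Jost, L\^e and Tran \cite[Theorem 4]{JLT2021} obtained over every measurable space $\Xx$ a natural measurable map
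$$\Dd:\Mm^*(\Xx)\to\Pp(\Pp(\Xx)),$$
the \emph{Dirichlet map}. Here $\Mm^*(\Xx)$ is the space of nonzero finite nonnegative measures and $\Pp(\Xx)$ is the space of probability measures. In their language $\Dd$ is a probabilistic morphism, that is, a Markov kernel, from $\Mm^*(\Xx)$ to $\Pp(\Xx)$. Like every probabilistic morphism, it induces a linear operator on signed measures,
$$\Dd_*\sigma=\int_{\Mm^*(\Xx)}\Dd(\alpha)\,d\sigma(\alpha).$$
Our question is the following: \emph{what is the kernel of $\Dd_*$?}

Write $\theta=\theta(\alpha):=\alpha(\Xx)$. Let $U(\alpha)$ be the law of $\alpha+\delta_x$, where $x$ has law $\alpha/\theta$. This is one step of the P\'olya urn of Blackwell and MacQueen \cite{BM1973}. A prior is the average of its posteriors, so $\Dd\circ U=\Dd$. For $t>0$ let $U_t$ be the probabilistic morphism that runs the urn until its mass is at least $t$. Then $\Dd\circ U_t=\Dd$, and so $\Dd_*\sigma_1=\Dd_*\sigma_2$ whenever the total variation norm $\|(U_t)_*\sigma_1-(U_t)_*\sigma_2\|$ tends to zero. The urn never changes the \emph{residue}
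$$\rho(\alpha):=\bigl(\alpha(A)\bmod 1\bigr)_{A\in\Sigma_\Xx}\in(\R/\Z)^{\Sigma_\Xx}.$$
The next example shows that it cannot explain the whole kernel.

\begin{example}\label{ex:two}
(1) The measure $\Dd(\theta\delta_x)$ does not depend on $\theta$.

(2) Expanding $x^{-1/2}$ in powers of $1-x$ gives
$$\mathrm{Beta}(\tfrac12,1)=\sum_{k\ge0}\frac{1}{2(k+1)4^{k}}\binom{2k}{k}\,\mathrm{Beta}(1,k+1).$$
The parameters on the two sides have different residues. On the right, the weight of $\{\theta>t\}$ is of order $t^{-1/2}$.
\end{example}

We exclude the first phenomenon. A measure on $\Mm^*(\Xx)$ is called \emph{nondegenerate} if it is concentrated on a countable union of sets
$$E_A:=\{\alpha:\ \alpha(A)>0,\ \alpha(\Xx\setminus A)>0\},\qquad A\in\Sigma_\Xx.$$
For a standard Borel space this says that the multiples of Dirac measures form a null set. The second phenomenon is governed by the tail of $\theta$. A \emph{weight} is a nondecreasing function $\om:[1,\infty)\to[0,\infty)$. We put
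$$I(\om):=\int_1^\infty\frac{\sqrt{\om(t)}}{t^{3/2}}\,dt,$$
and we denote by $\Cc_\om(\Xx)$ the set of nondegenerate probability measures $\sigma$ on $\Mm^*(\Xx)$ with $\sigma(\theta>t)=O(e^{-\om(t)})$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\om$ be a weight and let $\Xx$ be a measurable space with $\Sigma_\Xx\ne\{\emptyset,\Xx\}$.

(1) Suppose that $I(\om)=\infty$. For $\sigma_1,\sigma_2\in\Cc_\om(\Xx)$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Dd_*\sigma_1=\Dd_*\sigma_2$.
\item[(b)] If $\alpha$ has law $\sigma_i$ and $p$ has conditional law $\Dd(\alpha)$, then the joint law of $(\rho(\alpha),p)$ is the same for $i=1,2$.
\item[(c)] $\|(U_t)_*\sigma_1-(U_t)_*\sigma_2\|\to0$ as $t\to\infty$.
\end{itemize}

(2) Suppose that $I(\om)<\infty$. For all $s_1,s_2\in\R$ and $\eps>0$ there are discrete measures $\sigma_1,\sigma_2\in\Cc_\om(\Xx)$ such that
$$\Dd_*\sigma_1=\Dd_*\sigma_2\qquad\text{and}\qquad\sigma_i(\theta\in s_i+\Z)>1-\eps\quad(i=1,2).$$
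In particular, (a) implies neither (b) nor (c).
\end{theorem}

No regularity of $\om$ is assumed beyond monotonicity, and the threshold does not depend on $\Xx$. Part (1) applies whenever $\theta$ has an exponential moment under both measures, for instance a Gamma law, however $\alpha/\theta$ depends on $\theta$. It still applies to tails $\exp(-t/(\log t)^2)$. Part (2) applies to tails $\exp(-t/(\log t)^\gamma)$ with $\gamma>2$. On a finite sample space the failure in part (2) is complete: a tail bound with $I(\om)<\infty$ identifies the mean of no bounded function of $\alpha$ beyond those that are identifiable without any bound (Theorem \ref{thm:func}).

Non-identifiability of finite Beta mixtures was noted by Ahmad and Al-Hussaini \cite{AA1982}. The work closest to ours is that of Nguyen and Gupta \cite{NG2026}, on mixtures with finitely many components over a finite sample space. They derive non-identifiability from the identity $\Dd\circ U=\Dd$ \cite[Theorem 2]{NG2026}, and they prove identifiability for fixed total mass \cite[Theorem 7]{NG2026}. They also show that a finite linear relation between Dirichlet densities splits according to the residue of the parameter \cite[Lemma 16]{NG2026}, which is the implication (a)$\Rightarrow$(b) in their setting. Their proof compares coefficients of expansions at a vertex of the simplex. By Theorem \ref{thm:main}(2), the splitting fails for countable mixtures, even when all moments of $\theta$ are finite. Le, Bariletto, Rinaldo and Ho \cite[\S4.2]{LBRH2026} show for general kernels that recurrences in the parameter make infinite mixtures non-identifiable. Theorem \ref{thm:main} decides when, for the Dirichlet map, the recurrence is the only obstruction. We know of no earlier result on this tail threshold, even for Beta mixtures.

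We use the notation of \cite{JLT2021}. Thus $\Mm(\Xx)=\Mm^*(\Xx)\cup\{0\}$, and spaces of measures carry the $\sigma$-algebra $\Sigma_w$ generated by the evaluations. A probabilistic morphism is drawn as $T:\Xx\leadsto\Yy$. We write $T(x)$ for its value at $x$, and $T_*$ for the induced contraction on signed or complex measures. The total variation measure of $\sigma$ is $|\sigma|$. We set $\N=\{0,1,\dots\}$, $\Om_n=\{1,\dots,n\}$ and $\Delta_n=\Pp(\Om_n)$, and $\lambda$ is Lebesgue measure on $\Delta_n$. Constants $C$ may change from line to line.

In Section \ref{sec:urn} we prove that (b) and (c) are equivalent, with no assumption on tails. In Section \ref{sec:light} we prove part (1). Naturality and conjugacy reduce it to a statement about Beta mixtures, which follows from a uniqueness theorem of Levinson. In Section \ref{sec:heavy} we prove part (2) and describe the identifiable functions.

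\section{Urn morphisms and residues}\label{sec:urn}

In this section we first collect the properties of $\Dd$ that we need. Then we compute the limit of $\|(U_t)_*\sigma\|$ for an arbitrary signed measure $\sigma$ (Proposition \ref{prop:merge}).

\subsection{The Dirichlet map and the urn}

The following facts hold over every measurable space \cite{Ferguson1973,JLT2021}.
\begin{itemize}
\item[(D1)] \emph{Naturality.} For a measurable map $\kappa:\Xx\to\Yy$, the image of $\Dd(\alpha)$ under $p\mapsto\kappa_*p$ is $\Dd(\kappa_*\alpha)$.
\item[(D2)] \emph{Null sets.} Let $A\in\Sigma_\Xx$. For $\Dd(\alpha)$-almost every $p$, we have $p(A)>0$ if and only if $\alpha(A)>0$.
\item[(D3)] \emph{Conjugacy.} Let $p$ have law $\Dd(\alpha)$ and, given $p$, let $x_1,x_2,\dots$ be independent with law $p$. Then the conditional law of $p$ given $x_1,\dots,x_k$ is $\Dd(\alpha+\sum_{i\le k}\delta_{x_i})$. Consequently $\alpha+\sum_{i\le k}\delta_{x_i}$, $k\in\N$, is a Markov chain with transition kernel $U$.
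\end{itemize}

For $t>0$ and $\beta\in\Mm(\Xx)$ put $k_t(\beta):=\max(0,\lceil t-\theta(\beta)\rceil)$, so that $U_t(\alpha)=U^{k_t(\alpha)}(\alpha)$. The morphisms $U_t$ commute with the maps $\alpha\mapsto\kappa_*\alpha$. Since $U_t\circ U_s=U_t$ for $s\le t$, the norm $\|(U_t)_*\sigma\|$ is nonincreasing in $t$.

For $p\in\Pp(\Xx)$ let $V_t(\beta,p)$ be the law of $\beta+\sum_{i\le k_t(\beta)}\delta_{x_i}$, where the $x_i$ are independent with law $p$. By (D3),
\begin{equation}\label{eq:UV}
U_t(\alpha)=\int V_t(\alpha,p)\,\Dd(\alpha)(dp).
\end{equation}

\begin{definition}
Give $(\R/\Z)^{\Sigma_\Xx}$ the product $\sigma$-algebra, and let $\Sigma_\rho\subset\Sigma_w$ be the $\sigma$-algebra generated by $\rho$. The \emph{extended Dirichlet map} is the probabilistic morphism
$$\tD:\Mm^*(\Xx)\leadsto(\R/\Z)^{\Sigma_\Xx}\times\Pp(\Xx),\qquad\tD(\alpha):=\delta_{\rho(\alpha)}\otimes\Dd(\alpha).$$
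\end{definition}

\begin{remark}\label{rem:ext}
(1) Condition (b) of Theorem \ref{thm:main} reads $\tD_*\sigma_1=\tD_*\sigma_2$. Testing on rectangles, we see that $\tD_*\sigma=0$ if and only if $\Dd_*(h\sigma)=0$ for every bounded $\Sigma_\rho$-measurable function $h$.

(2) The urn preserves $\rho$ and satisfies $\Dd\circ U=\Dd$. Hence $\tD\circ U_t=\tD$.
\end{remark}

\subsection{Merging of urns}

For the next two lemmas let $\Xx$ be a closed subset of the Cantor space $\{0,1\}^\N$. This includes the finite spaces. The \emph{fractional part} of $\alpha$ is
$$\fr\alpha:=\alpha-\sum_{x\in\Xx}\lfloor\alpha(\{x\})\rfloor\,\delta_x\in\Mm(\Xx).$$
Only finitely many terms of the sum are nonzero.

\begin{lemma}\label{lem:fr}
The map $\fr$ is a measurable function of $\rho$.
\end{lemma}

\begin{proof}
All atoms of $\fr\alpha$ have mass less than $1$. By compactness, for large $l$ every cylinder $B$ of length $l$ satisfies $(\fr\alpha)(B)<1$. As $\alpha-\fr\alpha$ takes integer values, $(\fr\alpha)(B)=\alpha(B)-\lfloor\alpha(B)\rfloor$ for such $B$. So for every cylinder $A$,
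$$(\fr\alpha)(A)=\lim_{l\to\infty}\ \sum_{B\subset A,\ B\text{ of length }l}\bigl(\alpha(B)-\lfloor\alpha(B)\rfloor\bigr).$$
Evaluations at cylinders generate $\Sigma_w$, so $\fr$ is $\Sigma_\rho$-measurable. Since $\Mm(\Xx)$ is a standard Borel space, $\fr$ factors measurably through $\rho$.
\end{proof}

\begin{lemma}\label{lem:forget}
For every $\alpha\in\Mm^*(\Xx)$ and $\Dd(\alpha)$-almost every $p$,
$$\lim_{t\to\infty}\|V_t(\alpha,p)-V_t(\fr\alpha,p)\|=0.$$
\end{lemma}

\begin{proof}
Write $\alpha=\fr\alpha+\sum_jm_j\delta_{y_j}$ with distinct points $y_j$ and positive integers $m_j$, and let $m=\sum_jm_j$. By (D2) we may assume that all $p_j:=p(\{y_j\})$ are positive. For $t\ge\theta(\alpha)$ we have $k:=k_t(\fr\alpha)=k_t(\alpha)+m$.

Let $\eta_k=\sum_{i\le k}\delta_{x_i}$, where the $x_i$ are independent with law $p$. With the notation $[k]_m=k(k-1)\cdots(k-m+1)$, put
$$R_k:=\frac{\prod_j[\eta_k(\{y_j\})]_{m_j}}{[k]_m\prod_jp_j^{m_j}}.$$
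Fix a word of length $m$ in which each $y_j$ occurs $m_j$ times. The numerator of $R_k$ counts the $m$-tuples of distinct indices in $\{1,\dots,k\}$ at which the sample spells this word. Summing over all $[k]_m$ tuples, we obtain for bounded measurable $f$
$$\E\bigl[R_kf(\eta_k)\bigr]=\E f\Bigl(\eta_{k-m}+\sum_jm_j\delta_{y_j}\Bigr).$$
Thus the distance in question equals $\E|R_k-1|$. Now $R_k\ge0$, $\E R_k=1$, and $R_k\to1$ almost surely by the law of large numbers. Scheff\'e's lemma gives $\E|R_k-1|\to0$.
\end{proof}

\begin{proposition}\label{prop:merge}
For every measurable space $\Xx$ and every finite signed measure $\sigma$ on $\Mm^*(\Xx)$,
$$\lim_{t\to\infty}\|(U_t)_*\sigma\|=\|\tD_*\sigma\|.$$
In particular, conditions (b) and (c) of Theorem \ref{thm:main} are equivalent for all probability measures $\sigma_1,\sigma_2$.
\end{proposition}

\begin{proof}
The inequality $\ge$ follows from Remark \ref{rem:ext}(2). We prove the opposite inequality in two steps.

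1. Let $\Xx=\{0,1\}^\N$. The distance in Lemma \ref{lem:forget} is measurable in $(\alpha,p)$, because $\Sigma_w$ is countably generated. By \eqref{eq:UV}, Lemma \ref{lem:forget} and dominated convergence,
$$\Bigl\|(U_t)_*\sigma-\iint V_t(\fr\alpha,p)\,\Dd(\alpha)(dp)\,d\sigma(\alpha)\Bigr\|\to0.$$
By Lemma \ref{lem:fr} the double integral is the image of $\tD_*\sigma$ under a probabilistic morphism. Its norm is therefore at most $\|\tD_*\sigma\|$.

2. Let $\Xx$ be arbitrary. For each integer $t\ge1$ choose a Hahn decomposition of $(U_t)_*\sigma$. There are $A_0,A_1,\dots\in\Sigma_\Xx$ such that all these decompositions are measurable with respect to the evaluations $\alpha\mapsto\alpha(A_i)$. Put $\kappa=(1_{A_i})_i:\Xx\to\{0,1\}^\N$, and let $\sigma'$ be the image of $\sigma$ under $\alpha\mapsto\kappa_*\alpha$. The chosen Hahn sets are preimages under this map, and the map commutes with $U_t$. Hence $\|(U_t)_*\sigma\|=\|(U_t)_*\sigma'\|$ for all integers $t\ge1$. By (D1), $\tD_*\sigma'$ is a measurable image of $\tD_*\sigma$, so $\|\tD_*\sigma'\|\le\|\tD_*\sigma\|$. Now apply the first step to $\sigma'$.
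\end{proof}

\begin{remark}
For a finite sample space and a single residue, Proposition \ref{prop:merge} reflects the theorem of Blackwell and Kendall \cite{BK1964} that the boundary of the P\'olya urn is the simplex. The general relation between such limits of norms and tail $\sigma$-algebras is classical \cite{Derriennic1976}.
\end{remark}

\section{Light tails and Levinson's theorem}\label{sec:light}

In this section we prove Theorem \ref{thm:main}(1). After a lemma on weights, we continue a Beta mixture past an endpoint of the unit interval (Proposition \ref{prop:mono}). Then we pass to general sample spaces and derive a criterion for identifiability (Corollary \ref{cor:inj}).

\subsection{Weights}

\begin{lemma}\label{lem:weight}
Let $\om$ and $\om'$ be weights.

(1) If $I(\om)<\infty$, and $\om'(t)\le\om(ct)+c\sqrt t$ for some $c\ge1$ and all large $t$, then $I(\om')<\infty$.

(2) Let $\om$ be unbounded, and for $j\ge1$ let $N_j$ be the least positive integer with $\om(N_j)\ge j$. Then $I(\om)=\infty$ if and only if $\sum_j(jN_j)^{-1/2}=\infty$.
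\end{lemma}

\begin{proof}
1. Use $\sqrt{\om'(t)}\le\sqrt{\om(ct)}+\sqrt c\,t^{1/4}$ and change variables.

2. The weight $n(t):=\#\{j:N_j\le t\}=\lfloor\om(\lfloor t\rfloor)\rfloor$ satisfies $n(t)\le\om(t)\le n(2t)+1$. By (1), $I(n)$ and $I(\om)$ are finite or infinite together. It remains to note that $\sqrt n\le\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and
\[\int_1^\infty\sum_{j\le n(t)}j^{-1/2}\,t^{-3/2}\,dt=2\sum_j(jN_j)^{-1/2}.\qedhere\]
\end{proof}

\begin{definition}
A complex measure $\sigma$ on $\Mm^*(\Xx)$ is \emph{light} if $|\sigma|(\theta>t)=O(e^{-\om(t)})$ for some weight $\om$ with $I(\om)=\infty$.
\end{definition}

\subsection{Continuation of Beta mixtures}

We use the following theorem of Levinson \cite{Levinson1940}, in the form given in \cite[Chapter VII, \S A]{Koosis1988}. Its hypothesis concerns only one tail.

\begin{proposition}[Levinson]\label{prop:levinson}
Let $\nu$ be a finite complex Borel measure on $\R$ with
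$$\int_1^\infty\frac{\log|\nu|([\xi,\infty))}{\xi^2}\,d\xi=-\infty.$$
If the Fourier transform of $\nu$ vanishes on a nonempty open interval, then $\nu=0$.
\end{proposition}

We write points of $\Mm^*(\Om_2)$ as $(a,b)$, so that $\theta=a+b$ and $\Dd(a,b)=\mathrm{Beta}(a,b)$.

\begin{proposition}\label{prop:mono}
Let $\sigma$ be a light complex measure on $[1,\infty)^2\subset\Mm^*(\Om_2)$ with $\Dd_*\sigma=0$. Then $\int e^{2\pi ia}\,d\sigma(a,b)=0$.
\end{proposition}

\begin{proof}
1. For $a,b\ge1$ and $\operatorname{Im}z\ge0$ define
$$g_{a,b}(z):=\frac{2}{B(a,b)}(\sin z)^{2a-1}(\cos z)^{2b-1},$$
using the branches that are positive on $(0,\pi/2)$. Since $\sin$ and $\cos$ have only real zeros, $g_{a,b}$ is holomorphic in the open upper half-plane. It is continuous in the closed one, with value $0$ on $\frac\pi2\Z$.

The substitution $x=\sin^2u$ carries the measure $g_{a,b}(u)\,du$ on $(0,\pi/2)$ to $\mathrm{Beta}(a,b)$. Hence $|g_{a,b}|$ has integral $1$ over each interval $[k\pi/2,(k+1)\pi/2]$, and
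\begin{equation}\label{eq:L1}
\int_\R\frac{|g_{a,b}(u)|}{1+u^2}\,du\le C
\end{equation}
with an absolute constant. When $z$ passes above the origin from right to left, the argument of $\sin z$ increases by $\pi$. Therefore
\begin{equation}\label{eq:twist}
g_{a,b}(-u)=-e^{2\pi ia}g_{a,b}(u),\qquad0<u<\pi/2.
\end{equation}

2. We claim that
\begin{equation}\label{eq:growth}
|g_{a,b}(u+iy)|\le\theta\,e^{2\theta y^2},\qquad u\in\R,\ y\ge0.
\end{equation}
Let $f$ be the density of $\mathrm{Beta}(a,b)$ and let $0<x<1$. We have $f(v)\ge(v/x)^{a-1}f(x)$ for $v\le x$, and $f(v)\ge(\frac{1-v}{1-x})^{b-1}f(x)$ for $v\ge x$. Integration gives $1\ge f(x)(\frac xa+\frac{1-x}b)$, so $f\le\theta$. For $z=u+iy$ we have $|\sin z|^2+|\cos z|^2=\cosh2y$. With $x=|\sin z|^2/\cosh2y$ it follows that
$$|g_{a,b}(z)|=2\sqrt{x(1-x)}\,f(x)\,(\cosh2y)^{\theta-1}.$$
Since $\cosh2y\le e^{2y^2}$, this proves \eqref{eq:growth}.

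3. Put
$$\Phi(u):=\frac1{(u+i)^2}\int g_{a,b}(u)\,d\sigma(a,b),\qquad\widehat\Phi(\xi):=\int_\R\Phi(u)e^{i\xi u}\,du.$$
By \eqref{eq:L1} and Fubini's theorem, $\Phi\in L^1(\R)$. The hypothesis $\Dd_*\sigma=0$ says that $\Phi=0$ almost everywhere on $(0,\pi/2)$.

Let $\xi>0$ and $\theta\le N$. By \eqref{eq:growth} and Cauchy's theorem we may move the line of integration to the height $y=\xi/(4N)$. This yields
$$\Bigl|\int_\R\frac{g_{a,b}(u)e^{i\xi u}}{(u+i)^2}\,du\Bigr|\le\pi Ne^{2Ny^2-\xi y}=\pi Ne^{-\xi^2/(8N)}.$$
For $\theta>N$ we use \eqref{eq:L1} instead. If $\om$ is a weight that shows $\sigma$ to be light, we obtain
\begin{equation}\label{eq:decay}
|\widehat\Phi(\xi)|\le C\bigl(Ne^{-\xi^2/(8N)}+e^{-\om(N)}\bigr)\qquad\text{for all }\xi>0,\ N\ge1.
\end{equation}

4. Take $N_j$ from Lemma \ref{lem:weight}(2) and set $\xi_j:=\sqrt{8N_j(j+\log N_j)}$. This sequence is increasing and $\xi_1>1$. By \eqref{eq:decay}, $|\widehat\Phi(\xi)|\le Ce^{-j}$ for $\xi\ge\xi_j$. The indices with $\log N_j>j$ contribute a finite amount to the divergent series $\sum_j(jN_j)^{-1/2}$. For all other indices $\xi_j\le4\sqrt{jN_j}$. So the counting function $n(\xi):=\#\{j:\xi_j\le\xi\}$ satisfies
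$$\int_1^\infty\frac{n(\xi)}{\xi^2}\,d\xi=\sum_j\frac1{\xi_j}=\infty.$$

Let $\psi$ be a smooth function supported in $(-\frac12,\frac12)$. The finite measure $d\nu=\widehat\Phi\,\widehat\psi\,d\xi$ satisfies $|\nu|([\xi,\infty))\le Ce^{-n(\xi)}$. Its Fourier transform $\int e^{-i\xi u}d\nu(\xi)=2\pi(\Phi*\psi)(u)$ vanishes on $(\frac12,\frac{\pi-1}2)$. Proposition \ref{prop:levinson} gives $\Phi*\psi=0$. As $\psi$ is arbitrary, $\Phi=0$ almost everywhere on $\R$. Integrating $(u+i)^2\Phi(u)$ over $(-\pi/2,0)$ and using \eqref{eq:twist}, we get $\int e^{2\pi ia}d\sigma=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(1)}

Clearly (b) implies (a). By Proposition \ref{prop:merge} it remains to prove that (a) implies (b). Let $\Nn$ be the set of light nondegenerate complex measures $\sigma$ on $\Mm^*(\Xx)$ with $\Dd_*\sigma=0$, and put $e_A(\alpha):=e^{2\pi i\alpha(A)}$. We shall show that $\Nn$ is stable under multiplication by each $e_A$. Multiplication by a bounded function preserves lightness and nondegeneracy, so only the equation $\Dd_*(e_A\sigma)=0$ needs proof.

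Let $\Sigma_0$ be the $\sigma$-algebra on $\Mm^*(\Xx)$ generated by the sets $\{\alpha:\alpha(A)>0\}$. Recall that $\Pp(\Xx)\subset\Mm^*(\Xx)$. By (D2), for $E\in\Sigma_0$ we have $1_E(p)=1_E(\alpha)$ for $\Dd(\alpha)$-almost every $p$. Hence for every complex measure $\tau$
\begin{equation}\label{eq:restrict}
\Dd_*(1_E\tau)=1_E\,\Dd_*\tau,\qquad E\in\Sigma_0.
\end{equation}
In particular, $\Nn$ is stable under restriction to sets in $\Sigma_0$.

\underline{Step 1}. Let $\sigma\in\Nn$ be concentrated on $E_A$. Take $A_1=A$, $A_2=\Xx\setminus A$ and arbitrary $A_3,\dots,A_k\in\Sigma_\Xx$, where $k\ge2$, and put $q(p):=\prod_{i\le k}p(A_i)$. Let $m_\alpha$ be the law of $(x_1,\dots,x_k)$ in (D3). Define a complex measure $\sigma^q$ by
$$\int f\,d\sigma^q:=\int\int_{A_1\times\dots\times A_k}f\Bigl(\alpha+\sum_{i\le k}\delta_{x_i}\Bigr)\,dm_\alpha(x)\,d\sigma(\alpha).$$
Conjugacy gives
$$q\,\Dd(\alpha)=\int_{A_1\times\dots\times A_k}\Dd\Bigl(\alpha+\sum_{i\le k}\delta_{x_i}\Bigr)\,dm_\alpha(x).$$
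Adding Dirac measures to $\alpha$ does not change $e_A(\alpha)$. Consequently
\begin{equation}\label{eq:tilt}
\Dd_*\sigma^q=q\,\Dd_*\sigma=0,\qquad\Dd_*(e_A\sigma^q)=q\,\Dd_*(e_A\sigma).
\end{equation}
Since $|\sigma^q|(\theta>t)\le|\sigma|(\theta>t-k)$, Lemma \ref{lem:weight}(1) shows that $\sigma^q$ is light. Its image under $\alpha\mapsto(\alpha(A),\alpha(\Xx\setminus A))$ is a light measure on $[1,\infty)^2$, and this image lies in the kernel of $\Dd_*$ by (D1). Proposition \ref{prop:mono} gives $\int e_A\,d\sigma^q=0$. Comparing total masses in the second equation of \eqref{eq:tilt}, we find
$$\int q\;d\Dd_*(e_A\sigma)=0.$$
The products $p(A_3)\cdots p(A_k)$, including the empty one, form a multiplicative class that generates $\Sigma_w$. By the monotone class theorem the measure $p(A)\,p(\Xx\setminus A)\,\Dd_*(e_A\sigma)(dp)$ is zero. By \eqref{eq:restrict}, $\Dd_*(e_A\sigma)$ is concentrated on $E_A$, where the factor $p(A)\,p(\Xx\setminus A)$ is positive. Thus $e_A\sigma\in\Nn$.

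\underline{Step 2}. If $\sigma\in\Nn$ is concentrated on some $E_B$, then Step 1, applied to $B$ and then to its complement, gives $e_\Xx\sigma\in\Nn$. A general $\sigma\in\Nn$ is nondegenerate. So it is the norm-convergent sum of its restrictions to disjoint sets of the form $E_{B_j}\setminus\bigcup_{l<j}E_{B_l}\in\Sigma_0$. Hence $e_\Xx\sigma\in\Nn$ for all $\sigma\in\Nn$.

Now let $A$ be arbitrary. Split $\sigma\in\Nn$ into its restrictions to $E_A$, to $\{\alpha(A)=0\}$ and to $\{\alpha(\Xx\setminus A)=0\}$. Step 1 applies to the first part. On the second part $e_A=1$, and on the third $e_A=e_\Xx$. Therefore $e_A\sigma\in\Nn$.

\underline{Step 3}. Assume (a). Then $\sigma:=\sigma_1-\sigma_2\in\Nn$. The set $\Nn$ is stable under complex conjugation, so $\Dd_*(h\sigma)=0$ whenever $h$ is a finite product of functions $e_A$ and $\overline{e_A}$. These products form a self-conjugate multiplicative class that generates $\Sigma_\rho$. The monotone class theorem extends the equation to all bounded $\Sigma_\rho$-measurable $h$. By Remark \ref{rem:ext}(1), this is (b). \qed

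\begin{corollary}\label{cor:inj}
Let $\Xx$ be as in Theorem \ref{thm:main}, let $I(\om)=\infty$, and let $J\subset(0,\infty)$ be a Borel set. Then $\Dd_*$ is injective on $\{\sigma\in\Cc_\om(\Xx):\sigma(\theta\in J)=1\}$ if and only if no two points of $J$ differ by a nonzero integer.
\end{corollary}

\begin{proof}
If $s$ and $s+k$ lie in $J$ for an integer $k\ge1$, take $\alpha$ of mass $s$ in some $E_A$. Then $\delta_\alpha$ and $U^k(\alpha)$ have the same image.

Conversely, suppose that $J$ contains no such pair. On $J$ the identity function agrees with the periodic Borel function $s\mapsto\sum_{k\in\Z}(s+k)1_J(s+k)$. So on $\{\theta\in J\}$ the function $\theta$ agrees with a $\Sigma_\rho$-measurable function. Let $\sigma$ be the difference of two measures in our set that have the same image. Let $A_1,\dots,A_n$ be a measurable partition of $\Xx$, let $m\in\N^n$ and $R>0$, and write $(s)_k=s(s+1)\cdots(s+k-1)$. For $h=1_{\{\theta\le R\}}(\theta)_{m_1+\dots+m_n}$, Theorem \ref{thm:main}(1) and the formula for Dirichlet moments give
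$$0=\int\prod_ip(A_i)^{m_i}\,d\Dd_*(h\sigma)=\int_{\{\theta\le R\}}\prod_i\bigl(\alpha(A_i)\bigr)_{m_i}\,d\sigma.$$
The integrands on the right span all polynomials in $(\alpha(A_i))_i$. So all finite-dimensional marginals of $1_{\{\theta\le R\}}\sigma$ vanish. Letting $R\to\infty$ gives $\sigma=0$.
\end{proof}

\section{The kernel beyond the threshold}\label{sec:heavy}

In this section we construct, for $I(\om)<\infty$, a single probability density on $\Delta_n$ that is a signed Dirichlet mixture with tail $O(e^{-\om})$ over every lattice $\alpha+\N^n$ (Proposition \ref{prop:bump}). From this we deduce Theorem \ref{thm:main}(2) and the description of identifiable functions (Theorem \ref{thm:func}).

\subsection{Bernstein expansions of bump functions}

Write a real homogeneous polynomial of degree $N$ in $n$ variables as $P=\sum_{|m|=N}c_m\binom Nmx^m$, with multinomial coefficients, and set $\|P\|_B:=\max_m|c_m|$. This is the least $M$ such that the coefficients of $P$ are dominated in absolute value by those of $M(x_1+\dots+x_n)^N$. Hence $\|PQ\|_B\le\|P\|_B\|Q\|_B$. For the same reason, substituting $(x_i,\sum_{l\ne i}x_l)$ into a polynomial in two variables does not increase its norm.

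For $\alpha\in(0,\infty)^n$ and $|m|=N$, conjugacy gives $\binom Nmx^m\Dd(\alpha)=w_m\Dd(\alpha+m)$, where the numbers $w_m=U^N(\alpha)(\{\alpha+m\})$ sum to $1$. So the signed measure $\tau_P:=\sum_mc_mw_m\delta_{\alpha+m}$ satisfies
\begin{equation}\label{eq:tauP}
\Dd_*\tau_P=P\,\Dd(\alpha),\qquad\|\tau_P\|\le\|P\|_B,
\end{equation}
and it is concentrated on $\{\theta=\theta(\alpha)+N\}$.

\begin{lemma}\label{lem:cheb}
Let $0\le d\le N$ be integers, $N\ge1$. Let $P$ be the homogeneous polynomial of degree $N$ with $P(\sin^2z,\cos^2z)=\cos(2dz)$. Then $\|P\|_B\le(N+1)e^{d^2/N}$.
\end{lemma}

\begin{proof}
We first show that $|P(x,y)|\le e^{d^2/N}(|x|+|y|)^N$ for all complex $x,y$. By homogeneity and continuity we may assume $x+y=1$, so that $x=\sin^2z$ for a complex $z$. With $v=2|\operatorname{Im}z|$ we have $|x|+|y|=\cosh v$ and $|P(x,y)|\le e^{dv}$. The claim follows because, for $r=d/N\in[0,1]$,
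$$\sup_v\,(rv-\log\cosh v)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)\le r^2.$$
Write $P=\sum_kc_k\binom Nkx^ky^{N-k}$. Cauchy's estimate on the torus $|x|=k/N$, $|y|=1-k/N$, or direct evaluation if $k\in\{0,N\}$, gives
$$|c_k|\binom Nk\Bigl(\frac kN\Bigr)^k\Bigl(1-\frac kN\Bigr)^{N-k}\le e^{d^2/N}.$$
The factor multiplying $|c_k|$ is the largest probability of the binomial law with parameters $N$ and $k/N$. It is therefore at least $1/(N+1)$.
\end{proof}

We need the standard cutoff functions of Denjoy--Carleman theory \cite[Theorem 1.3.5]{Hormander1990}. If $a_0\ge a_1\ge\dots>0$ and $a=\sum_ka_k<\infty$, then there is a smooth $\psi\ge0$, supported in $[0,a]$, such that
\begin{equation}\label{eq:cutoff}
\int\psi=1,\qquad|\psi^{(k)}|\le\frac{2^k}{a_0\cdots a_k}\quad(k\in\N).
\end{equation}

\begin{lemma}\label{lem:bump}
Let $I(\om)<\infty$ and $x_0\in(0,1)$. There is a smooth $\chi\ge0$, compactly supported in $(0,1)$, with $\chi(x_0)>0$ and the following property. For every $s\in\R$ there are homogeneous polynomials $P_j$ such that
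$$x^s\chi(x)=\sum_jP_j(x,1-x)\ \text{ on }[0,1],\qquad\sum_j\|P_j\|_B<\infty,\qquad\sum_{\deg P_j>t}\|P_j\|_B=O(e^{-\om(t)}).$$
\end{lemma}

\begin{proof}
1. Let $N_j$ be the integers of Lemma \ref{lem:weight}(2) for the weight $\om_1(t):=\om(t+1)+\sqrt t$, and put $\mu_j:=\sqrt{jN_j}$. Then $N_j\le j^2$, and $\sum_j1/\mu_j<\infty$ by Lemma \ref{lem:weight}. Since $\mu_j$ is increasing, it follows that $\mu_j/j\to\infty$. In particular $\mu_j\le N_j$ for large $j$.

Let $u_0\in(0,\pi/2)$ satisfy $\sin^2u_0=x_0$. Put $a_k:=100/\mu_{k+k_0}$, where $k_0\ge1$ is so large that $\sum_ka_k<\min(u_0,\pi/2-u_0)$. Translate the function $\psi$ of \eqref{eq:cutoff} so that $\psi(u_0)>0$. Its support then lies in $(0,\pi/2)$. Define $\chi$ by $\chi(\sin^2u)=\psi(u)$ for $0\le u\le\pi/2$.

2. Fix $s$ and put $H(u):=\psi(u)\sin^{2s}u$. For $l\le k$ we have $|\psi^{(l)}|\le a_0^{-1}(2/a_k)^l$. By analyticity, the $l$-th derivative of $\sin^{2s}u$ is bounded on the support of $\psi$ by $CR^ll!\le C(Rk)^l$ for some $R$. Since $ka_k\to0$, the Leibniz rule gives for large $k$
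$$|H^{(k)}|\le C(2/a_k+Rk)^k\le C(3/a_k)^k.$$
Expand $H(u)=\sum_{d\ge0}h_d\cos(2du)$ on $[0,\pi/2]$. Integrating by parts $k$ times, we get $|h_d|\le C(3/(2da_k))^k$ for $d\ge1$ and large $k$. For large $j$ choose $k=j-1-k_0$, so that $a_k=100/\mu_{j-1}$. As $3/200<e^{-4}$, we obtain
\begin{equation}\label{eq:hd}
|h_d|\le Ce^{-4j}\qquad\text{for }d>\mu_{j-1}.
\end{equation}

3. Fix a large $j_0$. For $j>j_0$ let $P_j$ be the homogeneous polynomial of degree $N_j$ with
$$P_j(\sin^2u,\cos^2u)=\sum_{\mu_{j-1}<d\le\mu_j}h_d\cos(2du),$$
and let one more homogeneous polynomial $P_{j_0}$ collect the terms with $d\le\mu_{j_0}$. Since $\mu_j^2/N_j=j$, Lemma \ref{lem:cheb} and \eqref{eq:hd} give
$$\|P_j\|_B\le C\mu_j(N_j+1)\,e^{j}e^{-4j}\le Ce^{-j}\qquad(j>j_0).$$
If $N_j>t\ge1$, then $j>\om_1(\lfloor t\rfloor)\ge\om(t)$. Summing the geometric series proves the tail bound.
\end{proof}

\begin{proposition}\label{prop:bump}
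Let $I(\om)<\infty$ and $n\ge2$, and let $x^0$ be an interior point of $\Delta_n$. There is a continuous probability density $F$ on $\Delta_n$ with $F(x^0)>0$ and the following property. For all $\alpha\in(0,\infty)^n$ and $m\in\N^n$ there is a finite signed measure $\tau$ on $\alpha+\N^n$ such that
$$\Dd_*\tau=x^mF\lambda,\qquad|\tau|(\theta>t)=O(e^{-\om(t)}).$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:bump} to the weight $t\mapsto\om(2nt)$ and the points $x^0_i$. This gives functions $\chi_1,\dots,\chi_n$. Let $F$ be the normalization of $\prod_i\chi_i(x_i)$. The density of $x^mF\lambda$ with respect to $\Dd(\alpha)$ is a constant multiple of $\prod_ix_i^{m_i+1-\alpha_i}\chi_i(x_i)$.

Expand each factor by Lemma \ref{lem:bump}, replace $1-x_i$ by $\sum_{l\ne i}x_l$, and multiply out. The density becomes a sum of homogeneous polynomials $P$ with summable norms. By \eqref{eq:tauP}, the sum $\tau$ of the measures $\tau_P$ has the required image. Let $t\ge2\theta(\alpha)$. If $\tau_P$ charges $\{\theta>t\}$, then $\deg P>t/2$, so one of the $n$ factors of $P$ has degree greater than $t/(2n)$. By our choice of weight, the norms of all such products sum to $O(e^{-\om(t)})$.
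\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(2)}

First let $\Xx=\Om_2$. For $i=1,2$ choose $\alpha^i\in(0,\infty)^2$ with $\theta(\alpha^i)\in s_i+\Z$. Proposition \ref{prop:bump} gives signed measures $\tau_i$ on $\alpha^i+\N^2$ with tails $O(e^{-\om})$ and $\Dd_*\tau_1=\Dd_*\tau_2=F\lambda$. Both have total mass $1$. The residue is constant on each lattice, so $\|\tD_*\tau_i\|=\|F\lambda\|=1$. By Proposition \ref{prop:merge}, $\|(U_t)_*\tau_i\|\to1$.

The measure $(U_t)_*\tau_i$ lives on the same lattice as $\tau_i$, has the same image under $\Dd_*$, and agrees with $\tau_i$ on $\{\theta\ge t+1\}$. Replacing $\tau_i$ by it for a large $t$, we may assume that the negative parts satisfy $\|\tau_i^-\|<\eps$. Put
$$Z:=1+\|\tau_1^-\|+\|\tau_2^-\|,\qquad\sigma_1:=\frac{\tau_1^++\tau_2^-}Z,\qquad\sigma_2:=\frac{\tau_2^++\tau_1^-}Z.$$
These are discrete members of $\Cc_\om(\Om_2)$, and $\sigma_i(\theta\notin s_i+\Z)<\eps$. Their difference $(\tau_1-\tau_2)/Z$ lies in the kernel of $\Dd_*$.

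For general $\Xx$ choose $A\in\Sigma_\Xx$ and a map $\kappa:\Om_2\to\Xx$ with $\kappa(1)\in A$ and $\kappa(2)\notin A$. The images of $\sigma_1,\sigma_2$ under $\alpha\mapsto\kappa_*\alpha$ are concentrated on $E_A$, and the laws of $\theta$ are unchanged. By (D1) the two images give the same mixture. If $s_1-s_2\notin\Z$ and $\eps\le1/2$, then the two laws of $\theta\bmod1$ differ. So (b) fails, and (c) fails by Proposition \ref{prop:merge}. \qed

\subsection{Identifiable functions of the parameter}

Let $n\ge2$, and let $\Cc_\om^\circ$ consist of the members of $\Cc_\om(\Om_n)$ that are concentrated on $(0,\infty)^n$. A bounded Borel function $h:(0,\infty)^n\to\R$ is called \emph{identifiable on $\Cc_\om^\circ$} if $\int h\,d\sigma$, for $\sigma\in\Cc_\om^\circ$, depends only on $\Dd_*\sigma$.

\begin{theorem}\label{thm:func}
(1) If $I(\om)=\infty$, then $h$ is identifiable on $\Cc_\om^\circ$ if and only if there is a bounded Borel function $\phi$ on $[0,1)^n\times\Delta_n$ such that
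\begin{equation}\label{eq:harm}
h(\alpha)=\int\phi(\fr\alpha,p)\,\Dd(\alpha)(dp)\qquad\text{for all }\alpha\in(0,\infty)^n.
\end{equation}

(2) If $I(\om)<\infty$, then $h$ is identifiable on $\Cc_\om^\circ$ if and only if \eqref{eq:harm} holds with a function $\phi$ that depends only on $p$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}(1) in the first case and is immediate in the second. We prove necessity.

1. Let $h$ be identifiable, for any weight $\om$, and extend it by zero to $\Mm^*(\Om_n)$. For $\alpha\in(0,\infty)^n$ the measures $\delta_\alpha$ and $U(\alpha)$ belong to $\Cc_\om^\circ$, so $\int h\,dU(\alpha)=h(\alpha)$. Thus $h$ is a bounded martingale along the chain in (D3), and it converges almost surely. Conditioning on $p$, we see that $\int h\,dV_t(\alpha,p)$ converges as $t\to\infty$ for $\Dd(\alpha)$-almost every $p$. Define
$$\phi(\beta,p):=\limsup_{t\to\infty,\ t\in\N}\int h\,dV_t(\beta,p).$$
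By Lemma \ref{lem:forget} the above limit equals $\phi(\fr\alpha,p)$ almost surely. Since $h(\alpha)=\int h\,dU_t(\alpha)$, formula \eqref{eq:UV} and bounded convergence give \eqref{eq:harm}.

2. Suppose in addition that $I(\om)<\infty$. Fix $\alpha\in(0,\infty)^n$ and an interior point $x^0$ of $\Delta_n$, and take $F$ from Proposition \ref{prop:bump}. For $m\in\N^n$ let $\tau$ and $\tau'$ be the measures of that proposition on the lattices $\alpha+\N^n$ and $(1,\dots,1)+\N^n$. Their difference has total mass zero and tail $O(e^{-\om})$, and it lies in the kernel of $\Dd_*$. By the Jordan decomposition it is a multiple of the difference of two members of $\Cc_\om^\circ$ with the same image. Hence $\int h\,d\tau=\int h\,d\tau'$. By \eqref{eq:harm} this reads
$$\int\phi(\fr\alpha,x)\,x^mF(x)\,d\lambda(x)=\int\phi(0,x)\,x^mF(x)\,d\lambda(x).$$
As $m$ is arbitrary, $\phi(\fr\alpha,\cdot)=\phi(0,\cdot)$ almost everywhere on the neighbourhood $\{F>0\}$ of $x^0$. As $x^0$ is arbitrary, this holds $\lambda$-almost everywhere on $\Delta_n$. Since $\Dd(\alpha)\ll\lambda$, we may replace $\phi(\fr\alpha,p)$ by $\phi(0,p)$ in \eqref{eq:harm}.
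\end{proof}

\begin{remark}
1. Both halves of Theorem \ref{thm:main} rest on one change of scale. In the variable $u=\arcsin\sqrt x$, parameters of mass $N$ produce frequencies up to about $\sqrt{jN}$, at the price of a factor $e^{j}$. This is the content of \eqref{eq:decay} in one direction and of Lemma \ref{lem:cheb} in the other. The same square root appears in the approximation of $x^N$ by polynomials of lower degree \cite{NR1976}. It turns the Denjoy--Carleman series into $\sum_j(jN_j)^{-1/2}$.

2. In Theorem \ref{thm:main}(1) the tail bound is needed for both measures. In Example \ref{ex:two}(2) one of them is a point mass.

3. Theorem \ref{thm:func}(2) uses the common dominating measure $\lambda$. We do not know its analogue for infinite sample spaces.
\end{remark}

\end{document}
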